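# Data Informativity for Linear Time-Varying Systems with Lipschitz Drift: An LMI Tight up to √log N and Matching Quasi-NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when $N$ input-state samples from one trajectory certify a quadratically stabilizing gain for an unknown linear system with $n$ states whose matrices drift by at most $L$ per step. We give a linear matrix inequality of polynomial size that is sufficient at rate $L$. For data consistent with that rate, it is feasible whenever a certificate exists at a rate larger by the factor $O(\sqrt{\min\{n,\log N\}})$. The existing approach, which treats the drift as a disturbance on a frozen model, can lose a factor of order $N$. We then prove that, when the dimensions are part of the input, no polynomial-time test achieves the factor $o(\sqrt{\log N})$ unless NP has quasi-polynomial-time algorithms. Under the same assumption, the logarithmic factor in the approximate S-lemma is of optimal order among all polynomial-time methods.

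## I. Introduction

Direct data-driven control asks for a controller that works for every system compatible with the measurements. Data that admit such a controller are called informative [1]. For linear time-invariant systems with an energy bound on the noise, informativity for quadratic stabilization is characterized by a linear matrix inequality (LMI) [2]. For other noise models, multipliers give sufficient conditions [3], [4].

Less is known for linear time-varying (LTV) systems. The design in [5] uses repeated experiments. Liu, Chen, and Eising [6] use a single trajectory and assume that the matrices are Lipschitz in time. They freeze the plant at each update, absorb the drift into a virtual disturbance, and solve an LMI built on a short data window. They leave open how conservative the design is and what a longer window would bring. Xie, Berberich, and Allgöwer [7] refine this model by bounding the virtual disturbance sample by sample. An event-triggered design is given in [8], and outer approximations of the Minkowski sums that arise in such designs are studied in [9]. The schemes in [10], [11] obtain closed-loop stability under slow variation without certifying each gain. To our knowledge, no converse is available for Lipschitz drift: when one of the existing LMIs fails, it is unknown whether the data or the method are at fault.

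This paper provides such a converse and shows that its order cannot be improved by efficient methods, under a standard complexity assumption. Conservatism is measured by the factor lost in the drift rate.

- Freezing the plant can lose the factor $(N-1)/3$, for every choice of window, already with two states (Proposition 3.1).
- An LMI that keeps the individual increments loses at most $1+4\sqrt{\min\{n,3\ln 2N\}}$. This needs neither excitation nor a bound on the matrices (Theorem 4.1).
- In unrestricted dimension, every polynomial-time test loses $c_*\sqrt{\ln N}$, unless NP has quasi-polynomial-time algorithms (Theorem 4.2).

The upper bound uses the approximate S-lemma of Nemirovski, Roos, and Terlaky [12], which estimates the Euclidean radius of an intersection of $J$ centered slabs within $O(\sqrt{\log J})$. For that problem, constant factors were excluded in [13]. The strongest hardness result known to us is $(\log J)^\delta$ for a small $\delta>0$ [14]. Theorem 4.3 closes this gap. Sharp or nearly sharp results exist for fixed $\ell_p$ norms [15] and for indefinite objectives on the cube [16], [17], but they do not cover this problem.

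*Notation.* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $\|\cdot\|_1$ the $\ell_1$ norm of a vector. For $M\succeq0$, $|x|_M^2:=x^\top Mx$. The standard basis vectors are $e_i$, and $[R]:=\{1,\dots,R\}$. QP is the class of problems decidable in deterministic time $2^{(\log S)^{O(1)}}$ on inputs of size $S$.

Section II formulates the problem. Section III develops the data-driven model and the LMI. Section IV states the main theorems and the resulting algorithm. Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

Consider the system
$$x(t+1)=A(t)x(t)+B(t)u(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Write $\Theta(t):=[A(t)\ \ B(t)]$ and $d:=n+m$. The only prior knowledge is the drift bound used in [6].

**Assumption 1 (Lipschitz drift).** For a known $L>0$, $\|\Theta(t+1)-\Theta(t)\|\le L$ for all $t$.

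At time $t_0$, a gain must be chosen for the next $T\ge1$ steps. The samples are indexed by their age $k\in[N]$:
$$z_k:=\begin{bmatrix}x(t_0-k)\\u(t_0-k)\end{bmatrix},\qquad y_k:=x(t_0-k+1).$$
Put $\ell_1:=T$ and $\ell_k:=1$ for $k\ge2$, and define
$$\Sigma(L):=\big\{\Theta_0:\ \exists\,\Theta_1,\dots,\Theta_N\ \text{with}\ \Theta_kz_k=y_k,\ \|\Theta_k-\Theta_{k-1}\|\le\ell_kL\ \ \forall k\in[N]\big\}.\tag{2}$$
This is exactly the set of values that $\Theta(t)$, $t_0\le t<t_0+T$, can take given the data and Assumption 1. It grows with $L$.

Fix $\lambda\in(0,1)$. A pair $(K,P)$ with $P\succ0$ *certifies* a set of matrices if
$$(A+BK)^\top P(A+BK)\preceq\lambda P\tag{3}$$
for every $[A\ \ B]$ in the set. The data are *informative at rate $L$* if some pair certifies $\Sigma(L)$.

A *test with loss $\gamma\ge1$* receives the data and a rate $L$ with $\Sigma(L)\neq\emptyset$. It must reject if the data are not informative at rate $L$, and accept if they are informative at rate $\gamma L$. Loss one corresponds to a necessary and sufficient condition.

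**Problem 1 (Informativity under drift).** Find a tractable test whose loss is as small as possible.

## III. Data-driven models of the drift

We first examine the existing model, then derive the new LMI, and finally discuss how many samples to keep.

### A. The congealed model

Let $T=1$. Following the congelation of variables idea [18], one can compare each sample with the present plant. This gives
$$\Sigma^c(L):=\{\Theta:\ |y_k-\Theta z_k|\le kL|z_k|\ \ \forall k\in[N]\}.$$
This is the data-based set of [7] in the Lipschitz case. It is contained in the set used in [6], whatever window is chosen there.

**Proposition 3.1 (Loss due to congelation).** Let $T=1$. Then $\Sigma(L)\subseteq\Sigma^c(L)\subseteq\Sigma(2NL)$. For each even $N\ge4$, there are data from a time-invariant plant with $n=m=2$ that are informative at rate $\sqrt\lambda/(3N)$, although no pair certifies $\Sigma^c(L)$ for $L>\sqrt\lambda/(N(N-1))$.

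The first inclusion is the triangle inequality. For the second, take $\Theta_k=\Theta+(y_k-\Theta z_k)z_k^\top/|z_k|^2$, or $\Theta_k=\Theta$ if $z_k=0$. The example is in Section V.

This loss occurs before any LMI is formed. The congealed model forgets that two neighboring old samples came from almost the same plant.

### B. A model that keeps the increments

Let $Y:=[y_1\ \cdots\ y_N]$ and $Z:=[z_1\ \cdots\ z_N]$. Let $Z_j$ be $Z$ with its first $j-1$ columns replaced by zero, and stack $Z_1,\dots,Z_N$ vertically into $\bar Z\in\mathbb R^{Nd\times N}$. Taking $D_j=\Theta_j-\Theta_{j-1}$ in (2) shows that $\Theta\in\Sigma(L)$ if and only if
$$Y-\Theta Z=D\bar Z\quad\text{for some }D=[D_1\ \cdots\ D_N]\text{ with }\|D_j\|\le\ell_jL.\tag{4}$$

The decision variables are $Q\succ0$ of size $n$, $H\in\mathbb R^{m\times n}$, $\Omega\succeq0$ of size $N$, and $\tau_1,\dots,\tau_N\ge0$. With
$$V:=\begin{bmatrix}Q\\H\end{bmatrix},\qquad \pi:=L^2\sum_{j=1}^N\ell_j^2\tau_j,$$
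consider
$$\bar Z\Omega\bar Z^\top\preceq\operatorname{diag}(\tau_1I_d,\dots,\tau_NI_d),\tag{5a}$$
$$\begin{bmatrix}\lambda Q-\pi I+Y\Omega Y^\top&-Y\Omega Z^\top&0\\-Z\Omega Y^\top&Z\Omega Z^\top&-V\\0&-V^\top&Q\end{bmatrix}\succeq0.\tag{5b}$$

**Proposition 3.2 (Sufficiency).** If (5) holds, then $K:=HQ^{-1}$ and $P:=Q^{-1}$ certify $\Sigma(L)$.

Inequality (5b) has the multiplier form of [2], [4]. The drift structure enters through (5a). The off-diagonal entries of $\Omega$ let the LMI subtract neighboring samples, which cancels the drift they share.

### C. The length of the data window

Let $\Sigma_W(L)$ be the set (2) formed from the $W$ most recent samples.

**Proposition 3.3 (A sufficient window).** Suppose that, for some $W_0$ and $\varepsilon>0$,
$$\sum_{k\le W_0,\ z_k\ne0}\frac{z_kz_k^\top}{|z_k|^2}\succeq\varepsilon^2I,\qquad \frac{2W_0^{3/2}}{\varepsilon}\le W\le N.\tag{6}$$
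Then $\Sigma(L)\subseteq\Sigma_W(L)\subseteq\Sigma(4L)$ for every $L$ with $\Sigma(L)\ne\emptyset$.

Condition (6) does not involve $L$. Once it holds, all older samples together are worth at most a factor four in the drift rate.

## IV. Conservatism analysis and algorithmic realization

### A. Conservatism analysis

Define
$$\chi_N:=\min\{n,\,3\ln 2N\},\qquad \gamma_N:=1+4\sqrt{\chi_N}.$$

**Theorem 4.1 (Converse for the LMI).** Suppose that $\Sigma(L)\neq\emptyset$ and that $(K,P)$ certifies $\Sigma(\gamma_NL)$. Then (5) is feasible at rate $L$ with $Q=P^{-1}$ and $H=KQ$. In particular, feasibility of (5) is a test with loss $\gamma_N$.

The gain, the Lyapunov matrix, and the decay rate are all preserved. The theorem therefore remains valid under any additional constraints on $(K,P)$.

**Theorem 4.2 (A matching bound for all efficient tests).** Fix $\lambda\in(0,1)$ and $T=1$, and let the dimensions be part of the input. There is an absolute constant $c_*>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time test has loss $c_*\sqrt{\ln N}$ for all large $N$. This holds even for rational data generated by the plant $x(t+1)=u(t)$ with $m=n$.

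Theorem 4.2 rests on a geometric result. For a bounded polytope
$$\mathcal P=\{\theta\in\mathbb R^q:\ |f_j^\top\theta|\le1\ \ \forall j\in[J]\},\tag{7}$$
write $\operatorname{rad}\mathcal P:=\max_{\theta\in\mathcal P}|\theta|$.

**Theorem 4.3 (Radius of a symmetric polytope).** There is an absolute constant $c_*'>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm approximates $\operatorname{rad}\mathcal P$ from rational $f_1,\dots,f_J$ within the factor $c_*'\sqrt{\ln J}$ for all large $J$.

Some comments are in order. The semidefinite relaxation in [12] approximates $(\operatorname{rad}\mathcal P)^2$ within $O(\log J)$, so Theorem 4.3 determines the order of approximability. In the instances behind Theorem 4.2, the pair $(0,I)$ is a certificate whenever one exists. The difficulty is thus in deciding whether the data support a gain, and it is not caused by ill-conditioned certificates. For the LMI (5) itself, Section V shows that the order of $\gamma_N$ is attained, without any complexity assumption.

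**Remark 1 (Process noise).** Suppose the samples also contain additive process noise of norm at most $\epsilon L$. This adds $N$ blocks to (4), with $Z_{N+k}=e_k^\top$, $\ell_{N+k}=\epsilon$, and $D_{N+k}$ the noise vector. The proofs of Proposition 3.2 and Theorem 4.1 apply with $2N$ blocks. The loss is then $\gamma_{2N}$, and it scales the drift and noise bounds together.

### B. The control algorithm

The LMI fits the periodic update scheme of [6]. Choose $0<\sigma_1\le\sigma_2$ and $\mu\ge1$ with $\mu\lambda^T<1$. At the $i$th update, impose
$$\sigma_2^{-1}I\preceq Q\preceq\sigma_1^{-1}I,\qquad Q\succeq\mu^{-1}Q_{i-1}.\tag{8}$$

**Algorithm 1.** Start with a gain $K_0$ and a matrix $Q_0$ satisfying $\sigma_2^{-1}I\preceq Q_0\preceq\sigma_1^{-1}I$. For $iT\le t<(i+1)T$, apply $u(t)=K_ix(t)+v(t)$, where $v$ is a probing signal. At each $t_0=iT$, $i\ge1$:

1. Take the smallest $W$ for which (6) holds with some $W_0$ and $\varepsilon$. If there is none, take $W=N=t_0$.
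2. Solve (5) for the $W$ most recent samples, together with (8).
3. Set $Q_i:=Q$ and $K_i:=HQ^{-1}$.

**Corollary 4.4 (Feasibility and stability).** Let Assumption 1 hold, let $(K_0,Q_0^{-1})$ satisfy (3) for the plant at times $0\le t<T$, and let $|B(t)v(t)|\le\bar v$. Step 2 is feasible whenever the entire history is informative at rate $4\gamma_WL$ with a pair $(K,Q^{-1})$ satisfying (8). If this holds at every update, then
$$|x(t)|\le c_1e^{-c_2t}|x(0)|+c_3\bar v,$$
where $c_1,c_2,c_3>0$ depend only on $\lambda,\mu,T,\sigma_1,\sigma_2$.

Feasibility follows from Proposition 3.3 at rate $\gamma_WL$ and Theorem 4.1. By Proposition 3.2 and (8), every $k$-step transition matrix of the closed loop has squared norm at most $(\sigma_2/\sigma_1)\mu(\lambda\mu^{1/T})^k$. Variation of constants gives the bound.

## V. Examples

Let $T=1$, $m=n$, and $N$ be even. Write $x_k:=x(t_0-k)$. The plant $x(t+1)=u(t)$ can produce arbitrary states $x_1,x_3,\dots,x_{N-1}$ with $x_k=0$ for even $k$. We call such a trajectory *impulse data*. For these data, $[0\ \ I]\in\Sigma(L)$ for every $L$. Define
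$$r:=\sup\{|\alpha_0|:\ \alpha_k^\top x_k=0,\ |\alpha_k-\alpha_{k-1}|\le1\ \ \forall k\in[N]\},$$
$$r^c:=\sup\{|\alpha|:\ |\alpha^\top x_k|\le k|x_k|\ \ \forall k\in[N]\}.$$

**Lemma 5.1 (Impulse data).** Impulse data are informative at rate $L$ if and only if $Lr\le\sqrt\lambda$. If some pair certifies $\Sigma^c(L)$, then $Lr^c\le\sqrt\lambda$.

*Example 1 (Comparison with the congealed model).* Let $n=2$, $x_{N-1}=e_1+e_2/N$, and $x_k=e_1$ for the other odd $k$.

Along a path admissible for $r$, the first coordinate vanishes at ages $1$ and $N-3$. At age $N-1$, the first coordinate therefore has modulus at most $2$, and the second at most $2N$. Hence $r\le3N$. On the other hand, $\alpha=N(N-1)e_2$ shows that $r^c\ge N(N-1)$. This completes the proof of Proposition 3.1.

Since $3(1+4\sqrt2)<20$, Theorem 4.1 shows that (5) is feasible at $L=\sqrt\lambda/(20N)$. For $N=1000$, this is more than $49$ times any rate that the congealed model can certify.

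*Example 2 (Every symmetric polytope arises from drift data).* Given (7), let $n=q+1$, $N=4J$, and let $M\ge N\max_j|f_j|$ be an integer. Take
$$x_{4j-3}=\begin{bmatrix}1\\0\end{bmatrix},\qquad x_{4j-1}=\begin{bmatrix}1\\f_j/M\end{bmatrix},\qquad j\in[J].$$
Then
$$M\operatorname{rad}\mathcal P\le r\le4M\operatorname{rad}\mathcal P.\tag{9}$$

To see this, write $\alpha_k=(\alpha_k',\alpha_k'')\in\mathbb R\times\mathbb R^q$. For $\theta\in\mathcal P$, the path
$$\alpha_k''=M\theta\ \ \forall k,\qquad \alpha_{4j-1}'=-f_j^\top\theta,\qquad \alpha_k'=0\ \text{ otherwise}\tag{10}$$
is admissible, which gives the lower bound.

Conversely, every admissible path has $\alpha'_{4j-3}=0$, so $|\alpha'_{4j-1}|\le2$ and $|f_j^\top\alpha''_{4j-1}|\le2M$. Thus $|f_j^\top\alpha_0''|\le2M+N|f_j|\le3M$, and $r\le3M\operatorname{rad}\mathcal P+1$. Finally, $\mathcal P$ contains the ball of radius $N/M$, so $1\le M\operatorname{rad}\mathcal P$.

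**Proposition 5.2 (The order of $\gamma_N$ is attained).** For every $q\ge1$, there are impulse data with $n=q+1$ and $N=4\cdot5^q$ on which the loss of (5) is at least $\sqrt q/8$.

## VI. Conclusion

For LTV systems with Lipschitz drift, informativity for quadratic stabilization is captured by one LMI up to a factor $O(\sqrt{\min\{n,\log N\}})$ in the drift rate. Freezing the plant can cost a factor of order $N$. In unrestricted dimension, the order $\sqrt{\log N}$ cannot be improved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{QP}$.

The hardness result concerns certification and uses as many inputs as states. It remains open whether it holds with a single input, or under the weaker assumption $\mathrm P\ne\mathrm{NP}$. Errors in the state measurements and the design of the probing signal are not treated here.

## Appendix

For $a,c\in\mathbb R^n$, put
$$h_\Theta(a,c):=\lambda|a|_Q^2+|c|_Q^2-2a^\top\Theta Vc.$$
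Since $\Theta V=(A+BK)Q$, minimizing over $a$ shows that (3) is equivalent to $h_\Theta\ge0$. Inequality (5b) says that
$$\lambda|a|_Q^2+|c|_Q^2-2b^\top Vc-\pi|a|^2+|Y^\top a-Z^\top b|_\Omega^2\ge0\tag{11}$$
for all $a,c\in\mathbb R^n$ and $b\in\mathbb R^d$.

*Proof of Proposition 3.2.* Let $\Theta$ and $D$ satisfy (4). By (5a),
$$|\bar Z^\top D^\top a|_\Omega^2\le\sum_j\tau_j|D_j^\top a|^2\le\pi|a|^2.\tag{12}$$
Taking $b=\Theta^\top a$ in (11) now gives $h_\Theta\ge0$. $\square$

The next lemma is a form of the approximate S-lemma [12]. The Gaussian argument follows [19].

**Lemma A.1.** Let $q_0,\dots,q_N$ be positive semidefinite quadratic forms on a finite-dimensional space, with $\operatorname{rank}q_0\le n$ and $q_0\le\max_{j\ge1}q_j$ pointwise. Then $q_0\le\chi_N\sum_{j\ge1}\omega_jq_j$ for some probability vector $\omega$.

*Proof.* Apply the minimax theorem to $\omega$ and covariance matrices of unit trace. It then suffices to show $\mathbb Eq_0(g)\le\chi_N$ for every centered Gaussian vector $g$ with $\mathbb Eq_j(g)\le1$ for all $j\ge1$.

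Each such $q_j(g)$ is a nonnegative combination of squared standard normal variables with total weight at most one. By convexity, $\mathbb Ee^{q_j(g)/3}\le\sqrt3$. Jensen's inequality gives
$$\mathbb Eq_0(g)\le\mathbb E\max_{j\ge1}q_j(g)\le3\ln(\sqrt3N).$$

Next, write $q_0$ as a sum of at most $n$ squares of linear forms. Let $f$ be one of these forms, with $\sigma^2:=\mathbb Ef(g)^2>0$, and put $\xi:=\mathbb E[f(g)g]/\sigma$. Then $f(\xi)=\sigma$, and Cauchy–Schwarz gives $q_j(\xi)\le1$ for $j\ge1$. Hence $\sigma^2\le q_0(\xi)\le1$. Summing gives $\mathbb Eq_0(g)\le n$. $\square$

*Proof of Theorem 4.1.* Choose $\hat\Theta,\hat D$ satisfying (4). Put $h:=h_{\hat\Theta}$ and $\rho:=4\sqrt{\chi_N}\,L$. Define
$$\mathcal N:=\{(\theta,\delta)\in\mathbb R^d\times\mathbb R^{Nd}:\ Z^\top\theta+\bar Z^\top\delta=0\}.$$
Let $\mathcal R$ be the set of $\theta$ such that $(\theta,\delta)\in\mathcal N$ for some $\delta$ whose blocks satisfy $|\delta_j|\le\ell_j$. Since $Z_1=Z$, the set $\mathcal R$ contains the unit ball.

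*Step 1: a quadratic bound on $\mathcal R$.* Let $\theta\in\mathcal R$ and $|w|=1$. The increments $\hat D_j\pm\rho w\delta_j^\top$ show that $\hat\Theta\pm\rho w\theta^\top\in\Sigma(\gamma_NL)$. Therefore
$$h(a,c)\ge2\rho\,|w^\top a|\,|\theta^\top Vc|.\tag{13}$$
The matrix $V$ has full column rank, so (13) gives $h>0$ when $a$ and $c$ are both nonzero. If exactly one of them is nonzero, $h>0$ by definition. Thus $h$ is positive definite.

Equip linear forms in $(a,c)$ with the inner product dual to $h$, with norm $|\cdot|_*$. For two such forms $f,f'$, the quadratic form $2ff'$ has extreme eigenvalues $\langle f,f'\rangle_*\pm|f|_*|f'|_*$ relative to $h$. Hence $2|ff'|\le h$ implies $|f|_*|f'|_*\le1$.

Define $s>0$ and $\Gamma\succeq0$ by
$$\frac1s:=\max_{(a,c)\ne0}\frac{|a|^2}{h(a,c)},\qquad |\theta|_\Gamma^2:=\frac{\rho^2}{s}\max_{(a,c)\ne0}\frac{(\theta^\top Vc)^2}{h(a,c)}.$$
The rank of $\Gamma$ is at most $n$. Choose $w$ in (13) so that the form $w^\top a$ has dual norm $s^{-1/2}$. This yields $|\theta|_\Gamma\le1$ on $\mathcal R$. The definitions also give, for all $\theta\in\mathbb R^d$,
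$$s|a|^2\le h(a,c),\qquad 2|\theta^\top Vc|\le\frac{2s}{\rho^2}|\theta|_\Gamma^2+\frac12h(a,c).\tag{14}$$

*Step 2: the multipliers.* By homogeneity, $|\theta|_\Gamma^2\le\max_j|\delta_j|^2/\ell_j^2$ on $\mathcal N$. Lemma A.1 gives $\tau_j^0\ge0$ with $\sum_j\ell_j^2\tau_j^0=\chi_N$ such that
$$|\Gamma^{1/2}\theta|\le|\mathcal T^{1/2}\delta|\quad\text{on }\mathcal N,\qquad \mathcal T:=\operatorname{diag}(\tau_j^0I_d).$$
Thus $\mathcal T^{1/2}\delta\mapsto-\Gamma^{1/2}\theta$ is a well-defined linear contraction on a subspace. Extend it by zero on the orthogonal complement to a matrix $U$ with $\|U\|\le1$.

The matrix $[\Gamma^{1/2}\ \ U\mathcal T^{1/2}]$ vanishes on $\mathcal N=\ker[Z^\top\ \ \bar Z^\top]$. It therefore equals $G[Z^\top\ \ \bar Z^\top]$ for some $G$. (This $G$ plays the role of the linear estimators in [19].) Consequently
$$ZG^\top GZ^\top=\Gamma,\qquad \bar ZG^\top G\bar Z^\top\preceq\mathcal T.$$
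Set $\Omega:=(4s/\rho^2)G^\top G$ and $\tau_j:=(4s/\rho^2)\tau_j^0$. Then (5a) holds and $\pi=s/4$.

*Step 3: verification of (11).* Given $a,b,c$, put $\theta:=b-\hat\Theta^\top a$. Then $Y^\top a-Z^\top b=\bar Z^\top\hat D^\top a-Z^\top\theta$. Using $|\xi-\xi'|^2\ge\frac12|\xi'|^2-|\xi|^2$ and (12),
$$|Y^\top a-Z^\top b|_\Omega^2\ge\frac{2s}{\rho^2}|\theta|_\Gamma^2-\frac s4|a|^2.$$
The left side of (11) is therefore at least
$$h(a,c)-2\theta^\top Vc+\frac{2s}{\rho^2}|\theta|_\Gamma^2-\frac s2|a|^2,$$
which is nonnegative by (14). $\square$

*Proof of Proposition 3.3.* Only the second inclusion needs proof. Let $(\Theta_k)_{k\le W}$ be admissible for the window, and let $(\hat\Theta_k)_{k\le N}$ be admissible for all the data. Put $E_k:=\Theta_k-\hat\Theta_k$.

For $1\le k\le W$, we have $E_kz_k=0$ and $\|E_k-E_1\|\le2L(k-1)$. Hence $|E_1z_k|\le2L(k-1)|z_k|$, and (6) gives $\|E_1\|\le2LW_0^{3/2}/\varepsilon\le WL$. It follows that $\|E_k\|\le3WL$ for $1\le k\le W$.

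Let $\phi_0:=1$ and $\phi_k:=(W+1-k)/W$ for $1\le k\le W+1$. Consider the path that equals $\hat\Theta_k+\phi_kE_k$ for $k\le W$ and $\hat\Theta_k$ afterwards. It starts at $\Theta_0$ and fits all the data. Its first increment is $\Theta_1-\Theta_0$. For $2\le k\le\min\{W+1,N\}$, its increment is
$$\phi_k(\Theta_k-\Theta_{k-1})+(1-\phi_k)(\hat\Theta_k-\hat\Theta_{k-1})-E_{k-1}/W,$$
where the first term is absent for $k=W+1$. This has norm at most $4L$. The remaining increments are those of $\hat\Theta$. $\square$

*Proof of Lemma 5.1.* Let $[A_k\ \ B_k]$ be a path in (2). For odd $k$, both the input and $y_k$ vanish, so $A_kx_k=0$. For even $k$, $x_k=0$. Thus $\alpha_k=A_k^\top w/L$ is admissible for every unit vector $w$, and $\|A_0\|\le Lr$. If $Lr\le\sqrt\lambda$, then $(0,I)$ is a certificate.

Conversely, let $(K,P)$ be a certificate, and let $(\alpha_k)$ be admissible with $\alpha_0\neq0$. Put $w:=\alpha_0/|\alpha_0|$. Both matrices $[\pm Lw\alpha_0^\top\ \ I]$ belong to $\Sigma(L)$. Hence $K\pm Lw\alpha_0^\top$ have norm at most $\sqrt\lambda$ in the operator norm induced by $|\cdot|_P$. So does half their difference, which has the eigenvalue $L|\alpha_0|$. Thus $Lr\le\sqrt\lambda$. The same argument applies to $\Sigma^c(L)$. $\square$

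*Proof of Proposition 5.2.* In Example 2, let the $f_j$ be $5^q$ unit vectors forming a $1/2$-net of the sphere. Then $\operatorname{rad}\mathcal P\le2$, so the data are informative at rate $\sqrt\lambda/(8M)$.

Suppose (5) is feasible at rate $L$. Let $a$ be a unit eigenvector for the smallest eigenvalue of $Q$. Take the path (10) with $\theta$ standard Gaussian, so that its increments have mean square at most one. In (11), use $b=(L\alpha_0,a)$ and $c=L\alpha_0+K^\top a$, so that $V^\top b=Qc$.

We have $Y^\top a-Z^\top b=L\bar Z^\top\delta$ with $\delta_j=(\alpha_j-\alpha_{j-1},0)$. By (5a), the last term of (11) has mean at most $\pi$. Taking expectations gives
$$\lambda|a|_Q^2\ge\mathbb E|c|_Q^2\ge L^2M^2q\,|a|_Q^2.$$
Hence $L\le\sqrt\lambda/(M\sqrt q)$. $\square$

The hardness proof uses the following consequence of the PCP theorem [20] and parallel repetition [21]; see [22, Section 2].

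**Label Cover theorem.** There is a constant $c_0\in(0,1)$ with the following property. Given a 3-CNF formula of size $S$ and a power $R\ge7$ of $7$, one can construct in time $S^{O(\log R)}$ a biregular bipartite graph $(\mathcal V,\mathcal U,\mathcal E)$, an integer $R'\le R$, and maps $\varphi_e:[R]\to[R']$ for $e\in\mathcal E$. A labeling $(i_v),(j_u)$ satisfies the edge $e=(v,u)$ if $\varphi_e(i_v)=j_u$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $R^{-c_0}$ of the edges.

Labels will be encoded as basis vectors and edges as linear maps, as in [15]. Restricting each encoding to the $\ell_1$ ball would give a gap, but would take $2^{R-1}$ slabs. The next lemma is the main new ingredient. It provides a substitute with about $e^p$ slabs and Euclidean error $O(p^{-1/2})$.

**Lemma A.2 (A substitute for the $\ell_1$ ball).** Fix an integer $\nu\ge1$. Let $\psi_1,\dots,\psi_R$ be unit vectors in a Euclidean space, given by their rational Gram matrix, and put $\Psi\theta:=\sum_i\theta_i\psi_i$. Let $p\in[R]$. There is a set $\mathcal F\subset[-1,1]^R$ of at most $e^p\operatorname{poly}(R)$ rational vectors, containing $e_1,\dots,e_R$, with the following property. If $|f^\top\theta|\le1$ for all $f\in\mathcal F$, then some $\theta'$ satisfies
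$$\|\theta'\|_1\le17\nu R^{1/\nu},\qquad|\Psi(\theta-\theta')|\le8\nu/\sqrt p.\tag{15}$$
The set $\mathcal F$ can be computed in time $2^{\operatorname{poly}(R)}$ times a polynomial in the input length.

*Proof.* Let $\mathcal G$ be the grid of points in $[-1,1]^R$ whose coordinates are multiples of $1/R$. Put $\beta:=\lceil R^{1/\nu}\rceil$ and $\varepsilon:=e^{-p}/R^2$. Call $\theta\in\mathcal G$ *good* if
$$\|\theta'\|_1\le8\nu\beta\quad\text{and}\quad|\Psi(\theta-\theta')|\le8\nu/\sqrt p$$
for some $\theta'$, and *bad* otherwise. This is decided by a rational convex quadratic program, so all bad points can be listed within the stated time. Define
$$F_\theta(w):=\sum_{i=1}^R\theta_i\sin\langle w,\psi_i\rangle,$$
and let $g$ be a standard Gaussian vector.

*Step 1: if $\theta\in\mathcal G$ and $\Pr(|F_\theta(g)|>3)\le\varepsilon$, then $\theta$ is good.* Let $|w|^2\le p$. The density of $g+w$ relative to the law of $g$ has second moment $e^{|w|^2}$. By Cauchy–Schwarz,
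$$\Pr(|F_\theta(g+w)|>3)\le(\varepsilon e^p)^{1/2}=1/R.$$
Since $|F_\theta|\le R$ everywhere, $|\mathbb EF_\theta(g+w)|\le4$. Each $\psi_i$ is a unit vector, so $\mathbb EF_\theta(g+w)=e^{-1/2}F_\theta(w)$. Therefore
$$|F_\theta(w)|\le4\sqrt e<7\qquad\text{whenever }|w|\le\sqrt p.$$

Suppose in addition that $|\langle w,\psi_i\rangle|\le1/\beta$ for all $i$. On $[-1,1]$, the function $t\mapsto F_\theta(tw)$ differs from its Taylor polynomial of degree $\nu$ at zero by at most $R\beta^{-\nu-1}\le1$. That polynomial is thus bounded by $8$ on $[-1,1]$. By Bernstein's inequality, its derivative at zero has modulus at most $8\nu$. This derivative equals $\langle w,\Psi\theta\rangle$.

Rescaling an arbitrary $w$, we obtain
$$\langle w,\Psi\theta\rangle\le8\nu\Big(\frac{|w|}{\sqrt p}+\beta\max_i|\langle w,\psi_i\rangle|\Big)\qquad\text{for all }w.$$
The right side is the support function of the Minkowski sum of the ball of radius $8\nu/\sqrt p$ and $8\nu\beta\operatorname{conv}\{\pm\psi_i\}$. Hence $\Psi\theta$ lies in this sum, and $\theta$ is good.

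*Step 2: selection of $\mathcal F$.* Round the vector $(\sin\langle g,\psi_i\rangle)_i$ to a point $f\in\mathcal G$. Then $|f^\top\theta-F_\theta(g)|\le1$ for all $\theta\in\mathcal G$. By Step 1, each bad $\theta$ satisfies $|f^\top\theta|>2$ with probability greater than $\varepsilon$.

By averaging, for any set of bad points there is an $f\in\mathcal G$ with $|f^\top\theta|>2$ on at least a fraction $\varepsilon$ of them. Find such an $f$ by enumeration, add it to $\mathcal F$, delete those points, and repeat. After at most $1+\varepsilon^{-1}R\ln(2R+1)$ rounds, no bad point remains. Finally, add $e_1,\dots,e_R$.

*Step 3: points off the grid.* Suppose $|f^\top\theta|\le1$ for all $f\in\mathcal F$. Then $\theta\in[-1,1]^R$, so some $\tilde\theta\in\mathcal G$ has $\|\theta-\tilde\theta\|_1\le1$. It satisfies $|f^\top\tilde\theta|\le2$ for all $f\in\mathcal F$, so it is good. If $\tilde\theta'$ is its witness, then $\theta':=\tilde\theta'+\theta-\tilde\theta$ satisfies (15). $\square$

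*Proof of Theorem 4.3.* Take a formula of sufficiently large size $S$. Put $\nu:=\lceil4/c_0\rceil$ and $p:=\lceil\ln^2S\rceil$. Let $R$ be the least power of $7$ with $R\ge p^{2/c_0}$. Then $R=(\log S)^{O(1)}$, and the Label Cover instance has size $S^{O(\log\log S)}\le e^p$.

*Construction.* Extend each $\varphi_e$ to the linear map $\mathbb R^R\to\mathbb R^{R'}$ that sends $e_i$ to $e_{\varphi_e(i)}$. For $v\in\mathcal V$, put $\Psi_v\theta:=(\varphi_e\theta)_{e\ni v}$, with squared norm the mean of $|\varphi_e\theta|^2$ over the edges at $v$. The vectors $\Psi_ve_i$ have unit norm, so Lemma A.2 gives a set $\mathcal F_v$.

Call $\theta=(\theta_v)_{v\in\mathcal V}$ *feasible* if $|f^\top\theta_v|\le1$ for all $v$ and all $f\in\mathcal F_v$. Define
$$(\Phi\theta)_u:=\operatorname*{mean}_{e=(v,u)}\varphi_e\theta_v,\qquad \mathcal J(\theta):=\frac{|\Phi\theta|}{\sqrt{|\mathcal U|}}.$$
Jensen's inequality and biregularity give
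$$\mathcal J(\theta)^2\le\operatorname*{mean}_{v}|\Psi_v\theta_v|^2.\tag{16}$$

*Satisfiable case.* Take $\theta_v=e_{i_v}$ for a labeling that satisfies every edge. This $\theta$ is feasible, and $(\Phi\theta)_u=e_{j_u}$. Hence $\mathcal J(\theta)=1$.

*Unsatisfiable case.* First let $\theta_v=\pm e_{i_v}$, with arbitrary signs and labels. Let $\mu_u(j)$ be the fraction of edges $e=(v,u)$ at $u$ with $\varphi_e(i_v)=j$. Then
$$\mathcal J(\theta)^2\le\operatorname*{mean}_u\sum_j\mu_u(j)^2\le\operatorname*{mean}_u\max_j\mu_u(j)\le R^{-c_0}.$$
The last inequality follows by giving each $u$ its most frequent label. By convexity, $\mathcal J(\theta')\le R^{-c_0/2}\max_v\|\theta_v'\|_1$ for every $\theta'$.

Now let $\theta$ be feasible, and choose each $\theta_v'$ as in (15). Applying (16) to $\theta-\theta'$ gives
$$\mathcal J(\theta)\le\frac{8\nu}{\sqrt p}+17\nu R^{1/\nu-c_0/2}\le\frac{25\nu}{\sqrt p}.$$

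*Passage to the radius.* Let $q:=|\mathcal V|R+|\mathcal U|R'$ and $\eta:=1/(pq)$. Let $\mathcal P\subset\mathbb R^q$ consist of the points $(y,\eta\theta)$ such that $\theta$ is feasible and every entry of $y-\Phi\theta$ has modulus at most $\eta$.

This is a bounded rational polytope of the form (7), with $J\le e^{3p}$ for large $S$. On $\mathcal P$, both $|\eta\theta|$ and $|y-\Phi\theta|$ are at most $\eta\sqrt q\le1/p$. Therefore
$$\begin{aligned}\operatorname{rad}\mathcal P&\ge\sqrt{|\mathcal U|}&&\text{if the formula is satisfiable},\\ \operatorname{rad}\mathcal P&\le27\nu\sqrt{|\mathcal U|/p}&&\text{otherwise}.\end{aligned}\tag{17}$$
The ratio of these bounds is at least $\sqrt{\ln J}/(27\sqrt3\,\nu)$, and $\nu$ is an absolute constant. The construction takes time $2^{(\log S)^{O(1)}}$. For small enough $c_*'$, an approximation algorithm as in the theorem would thus place 3-SAT in QP. $\square$

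*Proof of Theorem 4.2.* Apply Example 2 to the polytope in (17). The data are rational, and $\ln N=\ln(4J)\le4p$. Choose a rational $L$ with
$$\sqrt\lambda<LM\sqrt{|\mathcal U|}\le2\sqrt\lambda.$$
If the formula is satisfiable, (9) gives $Lr>\sqrt\lambda$. By Lemma 5.1, the test must reject.

Otherwise, (9) gives $Lr\le216\nu\sqrt{\lambda/p}$. The data are then informative at rate $\gamma L$ for every $\gamma\le\sqrt p/(216\nu)$. A test with loss $\sqrt{\ln N}/(432\nu)$ must therefore accept.

Such a test decides satisfiability. If it runs in polynomial time, the total time is $2^{(\log S)^{O(1)}}$, so $\mathrm{NP}\subseteq\mathrm{QP}$. $\square$
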